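\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathbb{E}^{(l)}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sph}{\delta\aleph}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\vto}{\stackrel{v}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[The hidden spectral decomposition]{Hidden regular variation: A short proof of the spectral decomposition}
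\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mitra and Resnick showed that regular variation on the cone $\El$ of vectors in $[0,\infty]^d$ with at least $l$ positive components is equivalent, in suitable polar coordinates, to convergence to the product of a Pareto measure and a probability measure. We prove this from the definition of the vague topology and one two-sided inequality. No mapping theorem, portmanteau theorem or Laplace functional is needed, and the limit may charge lines through infinity. The same inequality gives both directions of the equivalence and its analogue for rank-based estimators.

\medskip
\noindent\emph{Keywords}: Hidden regular variation; vague topology; spectral measure; rank transform.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Write $x^{(l)}$ for the $l$-th largest component of $\bx\in[0,\infty]^d$ and let $\El=\{\bx:x^{(l)}>0\}$. A random vector $\bZ$ is regularly varying on the cone $\El$ when
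\begin{equation}\label{eq:rv}
tP\left[\frac{\bZ}{b(t)}\in\cdot\,\right]\vto\nu\quad\text{in }M_+(\El),\qquad t\to\infty,
\end{equation}
for some $b(t)\uparrow\infty$ and a non-degenerate Radon measure $\nu$. This describes the chance that $l$ risks are large together. The variation is \emph{hidden} if a larger cone carries regular variation with a scaling function of higher order. The notion is due to Resnick \cite{R02} and has its roots in work of Ledford and Tawn \cite{LT}.

The central result of Mitra and Resnick \cite[Proposition 3.1]{MR} takes $x^{(l)}$ as a radius and $\bx/x^{(l)}$ as an angle. It says that \eqref{eq:rv} is equivalent to convergence, in these coordinates, to the product of a Pareto measure and a probability measure, the \emph{hidden spectral measure}. Their detection and estimation methods rest on this result and its version for ranks \cite[Proposition 3.7]{MR}, and their moment criterion \cite[Theorem 5.1]{MR} follows from it.

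The difficulty is that the change of coordinates breaks down at infinite radius, where test functions need not vanish. In \cite[Appendix A]{MR} the measures are restricted to finite radii and transported by a mapping theorem, and the convergence is then extended by estimates on continuity sets. This is done once for each direction. For random measures it is done twice more, with Laplace functionals \cite[Appendix B]{MR}.

Shorter proofs were later obtained by changing the mode of convergence; see Das, Mitra and Resnick \cite[Proposition 3.3]{DMR} and Lindskog, Resnick and Roy \cite[Corollary 4.4]{LRR}. There $[0,\infty)^d$ is not compactified, and the resulting notion agrees with \eqref{eq:rv} when $\nu$ puts no mass on vectors with an infinite component \cite[Section 3.1]{DMR}. The theorem of \cite{MR} has no such restriction. Polar decompositions on abstract spaces are treated by Segers, Zhao and Meinguet \cite[Proposition 3.1]{SZM} and by Basrak, Milin\v{c}evi\'c and Molchanov \cite[Section 3.4]{BMM}. One can also recover the full theorem by applying, in each direction, a mapping theorem for almost everywhere continuous maps such as \cite[Theorem 2.3]{LRR}, which in turn rests on the portmanteau theorem.

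We give a proof that needs none of this theory. We bracket a test function for either coordinate system between two functions that are test functions for both. It follows that, for measures with no mass at infinite radius, the two vague topologies are the same (Lemma \ref{lem:same}). This one symmetric statement replaces the four arguments of \cite{MR}.

The results are known and the ingredients are familiar. Our cutoff function is the one in \cite[Appendix B]{MR}, where the argument is modelled on \cite[Theorem 6.1]{R07}. Bracketing is a classical device; see for instance \cite[Section 4.1]{BP}. Vague convergence of measures that do not charge a sphere at infinity is also discussed in \cite{G}. Our contribution is to use the cutoff to compare the topologies directly, which makes the other steps unnecessary.

\subsection{Outline}
Section \ref{sec:rv} recalls the scaling property of $\nu$. The decomposition is proved in Section \ref{sec:dec} and applied to estimators in Section \ref{sec:est}. Section \ref{sec:fin} derives the moment criterion, and Section \ref{sec:end} concludes. For completeness, the appendices prove two facts that \cite{MR} takes or adapts from earlier work: the scaling property and the consistency of the tail empirical measure.

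\subsection{Notation}\label{sec:not}

\subsubsection{\bf Cones and coordinates}
Fix $1\le l\le d$. We drop the superscript $(l)$ that \cite{MR} attaches to $b,\nu,\alpha,S$ and $\aleph$. The radius
$$\rho(\bx)=x^{(l)}=\max_{|J|=l}\,\min_{j\in J}x^j$$
is continuous on the compact space $[0,\infty]^d$, and $\rho(c\bx)=c\rho(\bx)$ for $0<c<\infty$. Put
$$\aleph=\{\rho\ge1\},\qquad \sph=\{\rho=1\},\qquad \F=(0,\infty]\times\sph .$$
On $\F$, the letter $\rho$ denotes the first coordinate. The map $\bx\mapsto(\rho(\bx),\bx/\rho(\bx))$ is a homeomorphism of $\{\bx:0<\rho(\bx)<\infty\}$ onto $(0,\infty)\times\sph$, with inverse $(r,\bt)\mapsto r\bt$. \emph{We identify these two sets and call them $\U$.} Thus $\U$ is an open subset of both $\El$ and $\F$, and its complement in each is $\{\rho=\infty\}$. A point of $\U$ may have up to $l-1$ infinite components.

\subsubsection{\bf Measures and convergence}
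Let $\mathbb{X}$ be $\El$ or $\F$. The class $C_K^+(\mathbb{X})$ of \emph{test functions} consists of the non-negative continuous functions with compact support. The sets $\{\rho\ge\varepsilon\}$, $\varepsilon>0$, are compact and their interiors cover $\mathbb{X}$. So a function has compact support exactly when it vanishes for all small $\rho$. In particular,
\begin{equation}\label{eq:h}
h_n=\min\{1,(\rho-n)^+\},\qquad n\ge1,
\end{equation}
is a test function on both spaces.

We write $m(f)=\int f\,dm$. The vague topology on the set $M_+(\mathbb{X})$ of Radon measures is the coarsest one making $m\mapsto m(f)$ continuous for every test function $f$. It is metrizable, and $\vto$ denotes convergence in it. Convergence in distribution is written $\Rightarrow$, and $\epsilon_{\bx}$ is the unit mass at $\bx$. The Pareto measure on $(0,\infty]$ is given by $\nu_\alpha([r,\infty])=r^{-\alpha}$.

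\subsubsection{\bf Anti-ranks}
For a sample $\bZ_1,\dots,\bZ_n$, put $r_i^j=\#\{p\le n:Z_p^j\ge Z_i^j\}$.

\section{Regular variation on $\El$}\label{sec:rv}

\subsection{The scaling property}
Throughout, $b$ is positive, non-decreasing and unbounded, and $\bZ$ takes values in $[0,\infty]^d$ with $Z^{(l)}<\infty$. Laws on $\El$ and $\F$ are restricted to the event $Z^{(l)}>0$. We call $\nu$ \emph{non-degenerate} if $\nu(\U)>0$.

If \eqref{eq:rv} holds with $\nu$ non-degenerate and $\nu(\aleph)=1$, then for some $\alpha\in(0,\infty)$, the \emph{index} of $\nu$,
\begin{equation}\label{eq:scale}
\nu(c\,\cdot)=c^{-\alpha}\nu(\cdot),\qquad c>0.
\end{equation}
This standard fact is part of the setting of \cite{MR}; a proof is in Appendix \ref{app:scale}. Conversely, \eqref{eq:scale} and $\nu(\aleph)=1$ give $\nu(\U)>0$. So non-degeneracy is the standing assumption $\alpha>0$ of \cite[Remark 3.2]{MR}. Whether the regular variation is hidden plays no role below.

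\subsection{Examples}
Infinite components must be distinguished from infinite radius. Take $d=l=2$.

\begin{ex}\label{ex:lines}
As in \cite[Example 4.3]{MR}, a non-degenerate limit can live on lines through infinity. Let $\bZ=(W,W^2)$ with $W$ Pareto$(1)$, and let $b(t)=t$. A test function $f$ has integral $\int_{1/t}^\infty f(r,tr^2)r^{-2}dr$ against the left side of \eqref{eq:rv}. This tends to $\int_0^\infty f(r,\infty)r^{-2}dr$, so $\nu$ is carried by $(0,\infty)\times\{\infty\}\subset\U$.
\end{ex}

\begin{ex}
Non-degeneracy cannot be dropped. If $\bZ=(W,W)$ with $P[W>w]=1/\log w$ for $w\ge e$, and $b(t)=e^t$, the limit in \eqref{eq:rv} is $\epsilon_{(\infty,\infty)}$.
\end{ex}

\section{Decomposition and estimation of the limit measure}

\subsection{The decomposition}\label{sec:dec}
The following is \cite[Proposition 3.1]{MR}.

\begin{prop}\label{prop:main}
These statements are equivalent.
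\begin{enumerate}[\rm(i)]
\item Relation \eqref{eq:rv} holds for a non-degenerate $\nu$ with $\nu(\aleph)=1$.
\item For some $\alpha>0$ and some probability measure $S$ on $\sph$,
\begin{equation}\label{eq:polar}
tP\left[\left(\frac{Z^{(l)}}{b(t)},\frac{\bZ}{Z^{(l)}}\right)\in\cdot\,\right]\vto\nu_\alpha\times S\quad\text{in }M_+(\F).
\end{equation}
\end{enumerate}
When they hold, $\nu$ has index $\alpha$ and is carried by $\U$, and for $r>0$ and Borel $\Lambda\subset\sph$,
\begin{equation}\label{eq:prod}
\nu\{\bx\in\U:x^{(l)}\ge r,\ \bx/x^{(l)}\in\Lambda\}=r^{-\alpha}S(\Lambda).
\end{equation}
\end{prop}

Let $\M$ be the set of Borel measures $m$ on $\U$ with $m\{\rho\ge\varepsilon\}<\infty$ for every $\varepsilon>0$. Giving $\{\rho=\infty\}$ mass zero makes $\M$ a subset of both $M_+(\El)$ and $M_+(\F)$.

\begin{lem}\label{lem:same}
$M_+(\El)$ and $M_+(\F)$ induce the same topology on $\M$.
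\end{lem}

\begin{proof}
Let $\mathbb{X},\mathbb{Y}$ be the spaces $\El,\F$ in either order, and give $\M$ the topology from $M_+(\mathbb{Y})$. It suffices to show that $m\mapsto m(f)$ is continuous for each $f\in C_K^+(\mathbb{X})$ with $f\le1$. With $h_n$ from \eqref{eq:h} and $g_n=(1-h_n)f$, we have
\begin{equation}\label{eq:key}
g_n\le f\le g_n+h_n\quad\text{on }\U.
\end{equation}
Both $g_n$ and $h_n$ are continuous on $\U$, vanish for small $\rho$, and are constant for $\rho>n+1$. Extended to $\{\rho=\infty\}$ by these constants, they belong to $C_K^+(\mathbb{Y})$. For each $m\in\M$ we have $m(h_n)\le m\{n<\rho<\infty\}\to0$, so
$$\sup_n m(g_n)=m(f)=\inf_n m(g_n+h_n).$$
Thus $m\mapsto m(f)$ is both a supremum and an infimum of continuous functions. It is lower and upper semicontinuous, hence continuous.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Under the identification of Section \ref{sec:not}, the left sides of \eqref{eq:rv} and \eqref{eq:polar} are the same element $\mu_t$ of $\M$. By Lemma \ref{lem:same}, we need only check that a limit of either kind lies in $\M$ and is a measure of the other kind.

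Let $\nu$ be as in (i). By \eqref{eq:scale}, $\nu\{\rho\ge r\}=r^{-\alpha}$, so $\nu\{\rho=\infty\}=0$ and $\nu\in\M$. Then $S(\Lambda)=\nu([1,\infty)\times\Lambda)$ is a probability measure, and \eqref{eq:scale} gives $\nu([r,\infty)\times\Lambda)=r^{-\alpha}S(\Lambda)$. This is \eqref{eq:prod}. These rectangles have finite mass, exhaust $\U$ and form a generating $\pi$-system, so $\nu=\nu_\alpha\times S$.

Conversely, for $\alpha$ and $S$ as in (ii), the measure $\nu=\nu_\alpha\times S$ lies in $\M$, is non-degenerate, and gives $\aleph$ mass $1$.
\end{proof}

\begin{rem}
Only the radius is cut off in \eqref{eq:key}, so limits like that of Example \ref{ex:lines} need no special treatment.
\end{rem}

\begin{rem}
In general neither the polar map nor its inverse extends continuously to infinite radius, so one cannot simply compose test functions with them. Take $d=3$ and $l=2$. The sequences $(n,n,0)$ and $(2n,n,0)$ have the same limit in $\El$ but different limits in $\F$. For $(n,n,0)$ and $(n,n,1)$ the reverse is true.
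\end{rem}

\subsection{Estimation of $\nu$ and $S$}\label{sec:est}
Let $\bZ,\bZ_1,\bZ_2,\dots$ be iid in $[0,\infty)^d$, and let $k=k(n)$ be integers with $k\to\infty$ and $k/n\to0$. There are two settings.
\begin{itemize}
\item \emph{The standard case.} Put $\bY=\bZ$ and $\bX_i=\bZ_i$.
\item \emph{The non-standard case.} Each $Y^j$ is a non-negative, non-decreasing function of $Z^j$ with $tP[Y^j>t]\to1$; in \cite{MR}, $Y^j={a^j}^{\leftarrow}(Z^j)$. These functions are unknown, and we put $\bX_i=(1/r_i^1,\dots,1/r_i^d)$.
\end{itemize}
In both, assume that $\bY$ satisfies the conditions of Proposition \ref{prop:main}, with $b,\nu,\alpha,S$ as there. Let $R_i=\rho(\bX_i)$, and let $R_{(k)}$ be the $k$-th largest of $R_1,\dots,R_n$. The sums below run over the $i\le n$ with $R_i>0$, and the estimators are set to zero if $R_{(k)}=0$. The non-standard case of the next result is \cite[Proposition 3.7]{MR}.

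\begin{prop}\label{prop:equiv}
As $n\to\infty$, the convergence
\begin{equation}\label{eq:est1}
\frac1k\sum_i\epsilon_{\bX_i/R_{(k)}}\Rightarrow\nu\quad\text{in }M_+(\El)
\end{equation}
is equivalent to
\begin{equation}\label{eq:est2}
\frac1k\sum_i\epsilon_{(R_i/R_{(k)},\,\bX_i/R_i)}\Rightarrow\nu_\alpha\times S\quad\text{in }M_+(\F).
\end{equation}
\end{prop}

\begin{proof}
The left sides are the same random element $\hat\nu_n$ of $\M$, and the right sides are the same non-random element $\nu$ of $\M$. Convergence in distribution to a constant is convergence in probability. So each statement says that $P[\hat\nu_n\in G]\to1$ for every relatively open $G\subset\M$ containing $\nu$. By Lemma \ref{lem:same}, the sets $G$ are the same in the two cases.
\end{proof}

That \eqref{eq:est1} does hold for ranks is stated in \cite[Proposition 3.5]{MR}, as an extension of a result of Heffernan and Resnick \cite[Proposition 2]{HR}.

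\begin{prop}\label{prop:cons}
In both settings \eqref{eq:est1} and \eqref{eq:est2} hold, and
$$\hat S_n:=\frac{\sum_i1_{\{R_i\ge R_{(k)}\}}\,\epsilon_{\bX_i/R_i}}{\sum_i1_{\{R_i\ge R_{(k)}\}}}\Rightarrow S\quad\text{in }M_+(\sph).$$
\end{prop}

\begin{proof}
This is proved in Appendix \ref{app:cons}.
\end{proof}

\section{Finiteness of $\nu\{\|\bx\|>1\}$}\label{sec:fin}

The moment criterion \cite[Theorem 5.1]{MR}, which for $d=2$ goes back to \cite[Proposition 5.1]{MaR}, now follows by the same computation as in \cite{MR}. Take any norm on $\mathbb{R}^d$, and put $\|\bx\|=\infty$ if $\bx$ has an infinite component.

\begin{thm}
Under the conditions of Proposition \ref{prop:main},
$$\nu\{\bx\in\El:\|\bx\|>1\}=\int_{\sph}\|\bt\|^\alpha\,S(d\bt).$$
In particular, one side is finite if and only if the other is.
\end{thm}

\begin{proof}
The measure $\nu$ is carried by $\U$, where it equals $\nu_\alpha\times S$. For each $\bt$, the section $\{r\in(0,\infty):r\|\bt\|>1\}$ has $\nu_\alpha$-measure $\|\bt\|^\alpha$, also when $\|\bt\|=\infty$. Apply Tonelli's theorem.
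\end{proof}

\section{Concluding remarks}\label{sec:end}

Lemma \ref{lem:same} uses neither scaling nor order statistics. It holds for any two locally compact metric spaces that carry continuous functions $\rho$ with values in $(0,\infty]$ and compact sets $\{\rho\ge\varepsilon\}$, provided their parts $\{\rho<\infty\}$ are identified by a homeomorphism preserving $\rho$. Hence the proof of Proposition \ref{prop:main} applies to any other continuous homogeneous radius on $[0,\infty]^d$, with $\{\rho>0\}$ as the cone. Likewise, the proof of Proposition \ref{prop:equiv} uses neither independence nor ranks, and applies to any estimator with values in $\M$. These arguments are qualitative and give no rates of convergence.

\appendix

\section{}\label{app:scale}

In both appendices, test functions on $\El$ are extended by zero to continuous functions on the compact space $[0,\infty]^d$.

\begin{proof}[Proof of \eqref{eq:scale}]
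This is the usual convergence of types argument; see \cite[Theorem 3.1]{HL} for a result of the same kind. Let $\mu_t$ be the left side of \eqref{eq:rv} and put $I=\{\rho=\infty\}$. Since $\nu(I)\le1$ and $\nu(\U)>0$, there are numbers $s>1$ with $s\nu(I)<\nu(\El)$. Fix any such $s$, and let $t\to\infty$ along a sequence on which $c_t=b(st)/b(t)\ge1$ has a limit $c\in[1,\infty]$. For every test function $f$,
\begin{equation}\label{eq:types}
\mu_{st}(f)=s\,\mu_t\bigl(f(\cdot/c_t)\bigr).
\end{equation}

Suppose $c=\infty$. If $f\le1$ and $n$ is fixed, then eventually $f(\cdot/c_t)\le h_n$, so $\nu(f)\le s\nu(h_n)$. Letting $n\to\infty$ and then $f\uparrow1$ gives $\nu(\El)\le s\nu(I)$, a contradiction.

So $c<\infty$, and $f(\cdot/c_t)\to f(\cdot/c)$ uniformly by compactness. These functions vanish outside a fixed set $\{\rho\ge\varepsilon\}$, whose $\mu_t$-mass stays bounded because its indicator lies below a test function. Hence \eqref{eq:types} gives $\nu(f)=s\nu(f(\cdot/c))$, that is,
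$$\nu(cA)=s^{-1}\nu(A)\quad\text{for all Borel }A\subset\El.$$
Taking $A=I$ gives $\nu(I)=0$, so the argument applies to every $s>1$. Taking $A=\aleph$ and iterating gives $c>1$ and $\nu\{\rho\ge c^n\}=s^{-n}$. By monotonicity,
$$\alpha:=\lim_{r\to\infty}\frac{-\log\nu\{\rho\ge r\}}{\log r}=\frac{\log s}{\log c}\in(0,\infty).$$
The limit does not involve $s$. Therefore $c=s^{1/\alpha}$, which takes every value in $(1,\infty)$ as $s$ does. This proves \eqref{eq:scale} for $c>1$, and replacing $A$ by $A/c$ gives the remaining values.
\end{proof}

\section{}\label{app:cons}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
As in \cite{HR}, we start from the tail empirical measure and replace the unknown normalizations by empirical ones. Call an array $(\bW_i)_{i\le n}$ of random points of $[0,\infty]^d$ \emph{consistent} if $k^{-1}\sum_{i\le n}f(\bW_i)\pto\nu(f)$ for every $f\in C_K^+(\El)$. Then \eqref{eq:est1} says that $(\bX_i/R_{(k)})$ is consistent. Put $u=b(n/k)$ and $\mu_t=tP[\bY/b(t)\in\cdot\,]$, and obtain $\bY_i$ from $\bZ_i$ as $\bY$ is obtained from $\bZ$.

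\smallskip
\noindent{\bf Step 1.} The array $(\bY_i/u)$ is consistent, since $k^{-1}\sum_if(\bY_i/u)$ has mean $\mu_{n/k}(f)\to\nu(f)$ and variance at most $\mu_{n/k}(f^2)/k\to0$.

Metrize $[0,\infty]^d$ by $D(\bx,\by)=\max_j|\arctan x^j-\arctan y^j|$. If $(\bW_i)$ is consistent and $\max_iD(\bW_i,\bW_i')\pto0$, then $(\bW_i')$ is consistent. To see this, let $f$ have modulus of continuity $\omega$ and support in $\{\rho>\varepsilon\}$, and let $h$ be a test function equal to $1$ on $\{\rho\ge\varepsilon\}$. The support of $f$ is at positive distance from $\{\rho\le\varepsilon\}$. When $D(\bx,\by)$ is less than this distance,
$$|f(\bx)-f(\by)|\le\omega(D(\bx,\by))\,h(\bx).$$
Put $(\bx,\by)=(\bW_i,\bW_i')$, sum over $i$ and divide by $k$.

\smallskip
\noindent{\bf Step 2.} Put $\bV_i=\bX_i/u$ in the standard case and $\bV_i=(n/u)\bX_i$ in the non-standard case. We claim that $(\bV_i)$ is consistent. Only the second case needs proof. There
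$$\mu_{n/k}(h_1)\le\frac nk\sum_jP[Y^j>u]\sim\frac{dn}{ku},$$
and the left side tends to $\nu(h_1)>0$, so $n/u\to\infty$. For $0<x<\infty$, the count $N^j(x)=\#\{p\le n:Y_p^j>ux\}$ is binomial with mean asymptotic to $n/(ux)$. By Chebyshev's inequality, $q^j(x):=n/(uN^j(x))\pto x$.

Since $Y^j$ is a non-decreasing function of $Z^j$, we have $r_i^j\le N^j(x)$ if $Y_i^j>ux$, and $r_i^j\ge N^j(x)$ otherwise, with or without ties. Thus
$$V_i^j\ge q^j(x)\ \text{ if }Y_i^j/u>x,\qquad V_i^j\le q^j(x)\ \text{ if }Y_i^j/u\le x.$$
Fix an integer $L\ge2$, let $\eta=\pi/(2L)$, and apply this at $x_p=\tan(p\eta)$ for $0<p<L$. With probability tending to one, $|\arctan q^j(x_p)-p\eta|\le\eta$ for all $p$ and $j$. On that event $\max_iD(\bV_i,\bY_i/u)\le2\eta$. As $L$ is arbitrary, Step 1 proves the claim.

\smallskip
\noindent{\bf Step 3.} Bracketing $1_{\{\rho>r\}}$ between test functions of $\rho$ gives
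$$k^{-1}\#\{i:\rho(\bV_i)>r\}\pto r^{-\alpha},\qquad r>0.$$
So the $k$-th largest value $T_n$ of the $\rho(\bV_i)$ tends to $1$ in probability. Since $D(\bx/T,\bx)\le|\log T|$ for all $\bx$ and $T>0$, Step 1 shows that the array $\bV_i/T_n=\bX_i/R_{(k)}$ is consistent. This is \eqref{eq:est1}, and Proposition \ref{prop:equiv} gives \eqref{eq:est2}.

Finally, let $g\ge0$ be continuous on $\sph$. Bracket $1_{\{r\ge1\}}g(\bt)$ between test functions of the form $\varphi(r)g(\bt)$. Since $\nu_\alpha$ has no atom at $1$, \eqref{eq:est2} yields
$$k^{-1}\sum_i1_{\{R_i\ge R_{(k)}\}}\,g(\bX_i/R_i)\pto S(g).$$
Dividing by the case $g=1$ gives $\hat S_n(g)\pto S(g)$, as required.
\end{proof}

\end{document}
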